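\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{Two Gaps in the Error of the Growth Rate Bound\\ for Stochastic Max-Plus Systems with Bounded Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\maketitle

\begin{abstract}
The growth rate of a max-plus linear system with i.i.d.\ matrices is at most the expected largest entry of a product of $m$ matrices, divided by $m$. We ask which orders the error $e_m$ of this bound can have when entries may equal $-\infty$. If the finite entries are uniformly bounded and the growth rate is finite, we prove that $me_m$ is asymptotic to $c\sqrt m$ or to $c\log m$ with $c>0$, or else is $O(\log^\beta m)$, where $\beta<1$ depends only on the dimension. Conversely, let $\varphi$ be positive, nondecreasing and unbounded, with $\varphi(t)/t^\alpha$ nonincreasing for some $\alpha<1$. Then the order $\varphi(\log m)$ occurs in a dimension that depends only on $\alpha$.
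\end{abstract}

\section{Introduction}

Queueing networks, production lines and other synchronized systems are often described by linear recursions with random matrices over the max-plus semifield \cite{BCOQ}. Their growth rate $\lambda$ can seldom be found exactly. For i.i.d.\ matrices, a standard upper bound is $\E\|A_m\|/m$, where $\|A_m\|$ is the largest entry of the product of the first $m$ matrices. Krivulin \cite{Krivulin} proved that the error $e_m$ of this bound is at most $C/m$ when all entries are finite and integrable. His argument does not apply to matrices with entries $-\infty$, which represent absent connections.

For such matrices, laws of large numbers are available \cite{MerletCycle}, as are central limit theorems under a memory loss condition or a related hypothesis \cite{MerletLimit,MerletSemigroup}. Ahlberg \cite{Ahlberg} obtained an error $O(1/m)$ for first-passage percolation on one-dimensional periodic graphs. Two larger orders are familiar from special models: $1/\sqrt m$ from queues in series \cite{GlynnWhitt}, and $(\log m)/m$ from longest runs \cite{ErdosRenyi}. To our knowledge, the question of which orders are possible has not been studied.

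In this paper, we answer it for systems with uniformly bounded finite entries and $\lambda>-\infty$. The positions of the entries $-\infty$ may be random, and no irreducibility is assumed. Theorem~\ref{T-gaps} states that
$$
me_m\sim c\sqrt m,
\qquad\text{or}\qquad
me_m\sim c\log m,
\qquad\text{or}\qquad
me_m=O(\log^\beta m),
$$
where $c>0$, and $\beta<1$ depends only on the dimension. Thus $me_m$ never has order $m^{1/3}$, $\log^2m$ or $\log m/\log\log m$. Theorem~\ref{T-all} shows that orders such as $\log^{0.99}m$ and $\log\log m$ do occur in suitable dimensions. The two theorems determine exactly which logarithmico-exponential functions tending to infinity are possible orders (Corollary~\ref{C-Hardy}).

We first prove an algebraic lemma on stretching matrix products. We then cut the system into independent blocks and obtain the upper gap from a martingale approximation. The lower gap follows from the stretching lemma. The last section constructs systems with a prescribed error.

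\section{Idempotent Algebra and Products of Matrices}

Put $\varepsilon=-\infty$, and equip $\mathbb R_\varepsilon=\mathbb R\cup\{\varepsilon\}$ with $x\oplus y=\max(x,y)$ and $x\otimes y=x+y$. These operations extend to $n\times n$ matrices, with null matrix $\mathcal E$ and identity $E$. We write $\|A\|=\max_{i,j}a_{ij}$. All other arithmetic notation is conventional. In particular, $KA$ is the matrix with entries $Ka_{ij}$.

The \emph{pattern} $\pi(A)$ is the Boolean matrix indicating the finite entries of $A$, so that $\pi(A\otimes B)=\pi(A)\pi(B)$. If $\pi(A)=\pi(A')$, let $|A-A'|$ be the largest absolute difference of corresponding finite entries. For $K>0$, we have
\begin{equation}\label{E-Lip}
|A\otimes B-A'\otimes B'|\le|A-A'|+|B-B'|,
\qquad
K(A\otimes B)=KA\otimes KB.
\end{equation}

A \emph{letter} is a matrix whose finite entries lie in $[-1,1]$. A \emph{word} $w$ is a nonempty finite sequence of letters. We denote its length by $|w|$, its product by $[w]$, and the pattern of $[w]$ by $\pi(w)$. The finite entries of $[w]$ are at most $|w|$ in absolute value.

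An idempotent pattern $f=f^2$ is a transitive relation. The indices $i$ with $f_{ii}=1$ fall into \emph{classes}, with $i$ and $j$ in one class if $f_{ij}=f_{ji}=1$. There is at least one class if $f\ne0$. The classes are partially ordered by setting $a\preceq b$ if $f_{ij}=1$ for $i\in a$, $j\in b$.

An entry of a product of matrices of pattern $f$ is the maximum weight of a path in the graph of $f$. Call a step of a path \emph{internal} if both its ends lie in one class. By transitivity, a path never returns to a class it has left, nor to an index from which it has made a noninternal step. Hence it has at most $n$ noninternal steps.

Let $\pi(u)=f$, and let $i,i'$ belong to one class. Rows $i$ and $i'$ of $[u]$ have the same pattern and differ by at most $2|u|$. Therefore
\begin{equation}\label{E-rows}
\bigl|[uv]_{ij}-[uv]_{i'j}\bigr|\le2|u|
\end{equation}
whenever one of these entries is finite, where $v$ is any word or is empty. The same holds for the columns of $[vu]$.

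We shall use Simon's factorization forest theorem \cite{SimonForest}. For the semigroup of Boolean matrices, it says that every word can be assembled from its letters by a tree of height at most $9\cdot2^{n^2}$, in which each node concatenates either two words, or any number of words having one and the same idempotent pattern. Colcombet and Daviaud \cite{CD} applied this theorem to approximate normalized products of tropical matrices. The next lemma follows their idea, with a power saving in the error.

\begin{lemma}\label{L-stretch}
There exist $\delta\in(0,1)$ and $C$, depending only on $n$, with the following property. Every word $w$ of length $\ell$ has a factorization $w=v_1\cdots v_r$ with $r\le C\ell^{1-\delta}$, in which some factors of idempotent pattern are marked, such that
$$
\bigl|[w^{(K)}]-K[w]\bigr|\le CK\ell^{1-\delta}
\qquad\text{for all integers }K\ge1.
$$
Here $w^{(K)}$ is obtained from $w$ by repeating each marked factor $K$ times.
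\end{lemma}

\begin{proof}
We show by induction that words with a tree of height at most $h$ satisfy the statement with $\delta=1/(2h+2)$ and some constant $C_h$. A single letter is left unmarked. At a binary node, we concatenate the two factorizations and use \eqref{E-Lip}.

Now let $w=u_1\cdots u_k$, where the $u_i$ have a common idempotent pattern $f$ and satisfy the statement with $\delta$ and $C_h$. Put
$$
s=\ell^{1/(1+2\delta)},
\qquad
T=\sqrt{s\ell}=\ell s^{-\delta}=\ell^{1-\delta'},
\qquad
1/\delta'=1/\delta+2.
$$
Call $u_i$ short if $|u_i|\le s$. For each interval $[jT,(j+1)T)$, consider the short factors whose offset $|u_1|+\dots+|u_{i-1}|$ lies in it. If there are any, merge all factors from the first to the last of them into one marked \emph{group}. There are at most $2\ell/T$ groups. Each has pattern $f$ and length at most $2T$, and begins and ends with a short factor.

The factors $u$ outside the groups are longer than $s$, so that $\sum|u|^{1-\delta}\le\ell s^{-\delta}=T$. We factorize them by induction. The total number of factors is then at most $2\ell/T+C_hT\le(2+C_h)T$.

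In the product $[w^{(K)}]$, first replace each $[u^{(K)}]$ by $K[u]$. By \eqref{E-Lip}, the product changes by at most $C_hKT$. Next replace $[v^K]$ by $K[v]$ for each group $v$, which gives $K[w]$. Since all these matrices have pattern $f$, it suffices to estimate the change in the weight of a fixed path.

A noninternal step changes by at most $4KT$. Consider a step $(i,j)$ within a class $a$. By \eqref{E-rows} for rows and columns, the entries of $[v]$ in $a\times a$ differ by at most $4s$. As $[v^K]_{ij}$ is a sum of $K$ such entries, the step changes by at most $4Ks$. The whole path thus changes by at most $4nKT+8Ks\ell/T=(4n+8)KT$, which completes the induction.
\end{proof}

\section{Stochastic Systems with Bounded Entries}

Let $A(1),A(2),\ldots$ be i.i.d.\ random $n\times n$ matrices, which drive the system $\bm x(k)=A^T(k)\otimes\bm x(k-1)$. Entries of the same matrix may be dependent. Put $A_0=E$ and $A_m=A(1)\otimes\cdots\otimes A(m)$.

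We call the system \emph{bounded} if the finite entries of $A(1)$ are bounded in absolute value by a nonrandom constant, and $A_m\ne\mathcal E$ with probability one (w.p.~1) for every $m$. Given the first condition, the second says precisely that the growth rate
$$
\lambda=\lim_{m\to\infty}\frac1m\E\|A_m\|=\inf_{m\ge1}\frac1m\E\|A_m\|
$$
is finite. We study the error $e_m=\E\|A_m\|/m-\lambda$ through the nonnegative subadditive sequence
$$
D_m=me_m=\E\|A_m\|-m\lambda.
$$
Constants in $O(\cdot)$ are nonrandom and may depend on the system. The symbol $\asymp$ means that the ratio lies between two positive constants for all large $m$.

Two test systems are given by
\begin{equation}\label{E-test}
A(k)=\begin{pmatrix}\zeta_k&\varepsilon\\ \varepsilon&-\zeta_k\end{pmatrix},
\qquad
A(k)=\begin{pmatrix}0&0&\varepsilon\\ \varepsilon&\eta_k&0\\ \varepsilon&\varepsilon&0\end{pmatrix},
\end{equation}
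where $\zeta_k$ is uniform on $\{-1,1\}$ and $\eta_k$ is uniform on $\{\varepsilon,1\}$. Both have $\lambda=0$. For the first, $D_m=\E|\zeta_1+\dots+\zeta_m|\sim\sqrt{2m/\pi}$. For the second, $\|A_m\|$ is the length of the longest run of ones in $\eta_1,\ldots,\eta_m$, and so $D_m\sim\log_2m$.

\section{Reduction to a Fixed Pattern}

Consider a bounded system. Let $S$ be the finite semigroup generated by the patterns that $A(1)$ takes with positive probability. It does not contain the zero pattern.

Choose an idempotent $f\in S$ for which $fSf$ has the fewest elements. If $g\in fSf$ is idempotent, then $gSg\subseteq fSf$. The two sets must coincide, whence $f=fg=g$. Every element of $S$ has an idempotent power, so we obtain the standard fact that
\begin{equation}\label{E-group}
\text{for every $\sigma\in S$, some power of $f\sigma f$ equals $f$.}
\end{equation}
From now on, classes are those of $f$.

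Take $q$ with $\P(\pi(A_q)=f)>0$. Multiplying the matrices in batches of $q$ gives a system with the sequence $D_{qk}$, for which \eqref{E-group} still holds. By subadditivity,
$$
D_{q(k+1)}-O(1)\le D_m\le D_{qk}+O(1),\qquad qk\le m\le q(k+1),
$$
so it suffices to treat the new system. Adding a constant to all entries leaves $D_m$ unchanged, and scaling the entries scales $D_m$. We therefore assume, through Section~\ref{S-log}, that
$$
\P(\pi(A(1))=f)>0,\qquad\lambda=0,\qquad\text{all $A(k)$ are letters.}
$$

Call $t\ge0$ a \emph{cut} if the finite Markov chain $(f\pi(A_t),\pi(A(t+1)))$ is in the state $(f,f)$. By \eqref{E-group}, this state is accessible from every state the chain can visit. Hence there are infinitely many cuts $\tau_0<\tau_1<\cdots$, and both $\tau_0$ and $\xi_k=\tau_k-\tau_{k-1}$ have a finite exponential moment.

The matrices are conditionally independent given their patterns. By the strong Markov property, the \emph{blocks}
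$$
w_k=(A(\tau_{k-1}+1),\ldots,A(\tau_k)),\qquad k\ge1,
$$
are therefore i.i.d.\ and independent of $\tau_0$. Let $\mathcal W$ be the set of words of pattern $f$ whose first letter also has pattern $f$. Since $\pi(w_k)=f\pi(w_k)=f$, the blocks belong to $\mathcal W$.

For a measurable set $V$ of words of length $\ell$, write $\P(V)$ for the probability that $(A(1),\ldots,A(\ell))\in V$. If $V\subseteq\mathcal W$, then for each $s\ge0$,
\begin{equation}\label{E-parse}
\P(w_{s+1}\cdots w_t\in V\text{ for some }t)=\P(V).
\end{equation}
Indeed, after a cut the sequence has its original law conditioned on the first pattern being $f$. The event on the left requires a word from $V$ followed by a letter of pattern $f$, and the two factors $\P(\pi(A(1))=f)$ cancel.

Put $N=\min\{k:\tau_k\ge m\}$ and $\mu=\E\xi_1$. Then $N\le m$, and $N/m\to1/\mu$ w.p.~1. For any $k\ge1$ and any measurable $F\ge0$, we have
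\begin{equation}\label{E-renewal}
\E[F(w_{N-k+1},\ldots,w_N);\,N\ge k]\le\E[\xi_kF(w_1,\ldots,w_k)].
\end{equation}
To see this, fix the values of $w_{s+1},\ldots,w_{s+k}$. The event $N=s+k$ then confines the independent variable $\tau_s$ to a set of $\xi_{s+k}$ integers determined by these values. It remains to sum over $s$, using $\sum_s\P(\tau_s=j)\le1$.

Let $B(s,t)=[w_{s+1}\cdots w_t]$ and $B(s,s)=E$.

\begin{lemma}\label{L-blocks}
We have $D_m=\E\|B(0,N)\|+O(1)$.
\end{lemma}

\begin{proof}
If $N\le1$, then $\|A_m\|$ and $\|B(0,N)\|$ are at most $\tau_1$ in absolute value. Otherwise, $A_m=U\otimes B(1,N-1)\otimes U'$, where $U=A_{\tau_1}$ and $U'$ is the product of a nonempty prefix of $w_N$.

Since $\pi(U)f=\pi(U)$ and $f\pi(U)=f$, the patterns $\pi(U)$ and $f$ have the same nonzero columns. Similarly, $f\pi(U')=\pi(U')$ and $\pi(U')\sigma=f$ for some pattern $\sigma$, so $\pi(U')$ and $f$ have the same nonzero rows. Replacing $U$ and $U'$ by $[w_1]$ and $[w_N]$ therefore changes the largest entry by at most $2\tau_1+2\xi_N$. This has bounded mean by \eqref{E-renewal}.
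\end{proof}

For classes $a\preceq b$ and a word $w$ of pattern $f$, define
$$
X_{ab}(w)=\max_{i\in a,\,j\in b}[w]_{ij},\qquad X_a=X_{aa}.
$$
If $u,v\in\mathcal W$ and $a\preceq b\preceq b'$, then
\begin{equation}\label{E-quasi}
X_{ab'}(uv)\ge X_{ab}(u)+X_{bb'}(v)-2,
\qquad
X_a(uv)\le X_a(u)+X_a(v).
\end{equation}
The first inequality follows from \eqref{E-rows} applied to the first letter of $v$. The second holds because a path from $a$ to $a$ stays in $a$.

We abbreviate the argument $w_{s+1}\cdots w_t$ to $(s,t)$, and set $X_a(s,s)=0$. By \eqref{E-quasi} and Fekete's lemma, there is a number $\lambda_a$ with
\begin{equation}\label{E-class}
0\le\E X_a(0,t)-t\lambda_a\le2.
\end{equation}
This is the counterpart, for a single class, of the error bound in \cite{Krivulin}.

The next lemma adapts the martingale approximation of quasimorphisms due to Bj\"orklund and Hartnick \cite{BH}. Extend the blocks to an i.i.d.\ sequence $(w_k)_{k\in\mathbb Z}$ independent of $\tau_0$, and let $\mathcal F_k$ be generated by the $w_j$ with $j\le k$.

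\begin{lemma}\label{L-mart}
For each class $a$, there is a square integrable $(\mathcal F_t)$-martingale $M_a(t)=d_1+\dots+d_t$, with $d_k$ a fixed function of $(w_k,w_{k-1},\ldots)$, such that w.p.~1,
$$
|X_a(s,t)-(t-s)\lambda_a-M_a(t)+M_a(s)|\le6,\qquad0\le s\le t.
$$
\end{lemma}

\begin{proof}
Put $Y(s,t)=X_a(s,t)-(t-s)\lambda_a$ and
$$
d_k^{r,r'}=\E[Y(r,r')\mid\mathcal F_k]-\E[Y(r,r')\mid\mathcal F_{k-1}].
$$
For $r\le s<t\le r'$, the variable $Y(r,r')-Y(r,s)-Y(s,t)-Y(t,r')$ lies in $[-4,0]$. Independence and \eqref{E-class} give
\begin{equation}\label{E-six}
\Bigl|\sum_{s<k\le t}d_k^{r,r'}-Y(s,t)\Bigr|\le6.
\end{equation}
In particular, $|d_k^{r,r'}|\le\xi_k+|\lambda_a|+6$ when $r<k\le r'$.

Let $d_k^J$ be the average of $d_k^{r,r'}$ over $k-J\le r<k\le r'<k+J$. These variables are the shifts of $d_0^J$ and are bounded in $L^2$. Along a subsequence of $J$, they converge weakly to the shifts $d_k$ of a variable $d_0$, and these are again martingale differences.

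For fixed $s<t$, all but a fraction $O(1/J)$ of the pairs $(r,r')$ are common to the averages with $s<k\le t$, and the common pairs satisfy \eqref{E-six}. Thus $\sum_{s<k\le t}d_k^J-Y(s,t)$ is at $L^2$ distance $O(1/J)$ from the set of variables bounded by $6$. This set is weakly closed, which proves the lemma.
\end{proof}

Call a class $a$ \emph{critical} if $\lambda_a$ equals $\lambda^*=\max_b\lambda_b$. Consider the paths through $[w_{s+1}],\ldots,[w_t]$ that have no step internal to a critical class. Let $H(s,t)$ be their maximum weight minus the minimum of $X_a(s,t)$ over critical $a$. We set $H(s,s)=0$, and $H(s,t)=-\infty$ if there is no such path.

\begin{lemma}\label{L-exp}
There exist $\theta,\kappa>0$ such that $\E e^{\theta H(0,t)}=O(e^{-\kappa t})$.
\end{lemma}

\begin{proof}
Let $a$ be critical and $b$ noncritical. By \eqref{E-quasi}, the process $\Delta=X_b-X_a+2$ is subadditive, and $\E\Delta(0,J)<0$ for large $J$. Since $\Delta(0,J)$ has an exponential moment, $\E e^{\theta\Delta(0,J)}<1$ for all small $\theta>0$. By independence, $\E e^{\theta\Delta(0,t)}$ then decays exponentially in $t$.

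A path counted in $H(0,t)$ consists of at most $n$ noninternal steps and at most $n+1$ stretches within noncritical classes. The number of choices of their positions and classes is polynomial in $t$. For each choice, \eqref{E-quasi} bounds the weight minus $X_a(0,t)$ by a sum of independent terms: a term $\Delta$ for each stretch, and $2\xi_k+2$ for a noninternal step at position $k$. Summing the exponential moments over all choices and all critical $a$ gives the result.
\end{proof}

We shall twice use the following decomposition of a path of weight $\|B(0,N)\|$. The path visits critical classes $a_1\prec\dots\prec a_r$ during time intervals $[s_1,t_1],\ldots,[s_r,t_r]$. With $t_0=0$ and $s_{r+1}=N$, call the intervals $[t_j,s_{j+1}]$, $0\le j\le r$, its \emph{passages}. The weight of the path on $[s_j,t_j]$ is at most $X_{a_j}(s_j,t_j)$. On a passage, it is at most the value of $H+X_a$, for every critical $a$. If no critical class is visited, these bounds hold with $r=1$, $s_1=t_1=N$ and any critical $a_1$.

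\section{Errors of Square Root Order}

\begin{lemma}\label{L-sqrt}
We have $\lambda^*=0$. If the martingales $M_a$ of all critical classes coincide w.p.~1, then $D_m=O(\log m)$. Otherwise, $D_m\sim c\sqrt m$ with $c>0$.
\end{lemma}

\begin{proof}
For a family of functions $M=(M_a)$ indexed by the critical classes, put
$$
\Phi(M,t)=\sup\sum_{j=1}^r\bigl(M_{a_j}(u_j)-M_{a_j}(u_{j-1})\bigr),
$$
where the supremum is over critical chains $a_1\prec\dots\prec a_r$ and times $0=u_0\le\dots\le u_r=t$. For a single chain, this is the functional of Glynn and Whitt \cite{GlynnWhitt}. We extend the martingales to real times as step functions.

Let $\xi^*=\max_{1\le k\le m}\xi_k$ and $H^*=\max_{0\le s\le t\le m}H(s,t)$. By the exponential moment bounds and Jensen's inequality, both have mean $O(\log m)$. We claim that
\begin{equation}\label{E-Phi}
-O(\xi^*)\le\|B(0,N)\|-\lambda^*N-\Phi(M,N)\le O(1+H^*).
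\end{equation}
For the upper bound, decompose an optimal path. Estimate each passage by $H^*+X_a$, with $a$ the class of an adjacent visit, and apply Lemma~\ref{L-mart}. For the lower bound, take any critical chain and integer times $u_j$, and discard the empty intervals. Use the first block of each interval after the first to change class, and apply \eqref{E-quasi} and Lemma~\ref{L-mart}.

By Doob's inequality, $\Phi(M,N)/\sqrt m$ is bounded in $L^2$. Since $D_m=o(m)$ and $\E N\sim m/\mu$, Lemma~\ref{L-blocks} and \eqref{E-Phi} yield $\lambda^*=0$ and
$$
D_m=\E\Phi(M,N)+O(\log m).
$$
If the critical martingales coincide, then $\Phi(M,N)=M_a(N)$. This has mean zero, because $N$ is a bounded stopping time once the independent variable $\tau_0$ is adjoined to the filtration.

In the other case, we use the invariance principle: normalized partial sums of stationary ergodic square integrable martingale differences converge weakly to a Brownian motion with the same variance \cite[Theorem~23.1]{Billingsley}. Applied to linear combinations of the $M_a$, it shows that $M(m\,\cdot)/\sqrt m$ converges to a centered vector Brownian motion $W$. The functional $\Phi$ is jointly continuous at continuous paths, and $N/m\to1/\mu$. With the $L^2$ bound, this gives
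$$
D_m/\sqrt m\to c=\E\Phi(W,1/\mu).
$$
For some critical $a,b$, the process $W_a-W_b$ has positive variance. Hence $c\ge\E\max\{W_a(1/\mu),W_b(1/\mu)\}>0$.
\end{proof}

The first test system has two incomparable critical classes with opposite martingales, and the formula for $c$ gives $\E|W_1(1)|=\sqrt{2/\pi}$.

\section{Errors of Logarithmic and Lower Order}\label{S-log}

In the three lemmas of this section, we assume that the critical martingales coincide. Fix a critical class $o$. By Lemma~\ref{L-mart}, w.p.~1,
\begin{equation}\label{E-twelve}
|X_a(s,t)-X_o(s,t)|\le12\qquad\text{for all critical $a$ and $0\le s\le t$}.
\end{equation}
Moreover, $|\E X_o(0,N)|\le6$, so that
$$
D_m=\E Z+O(1),\qquad\text{where}\quad Z=\|B(0,N)\|-X_o(0,N)\ge0.
$$

For critical classes $a\prec b$, define the \emph{gain} $\Gamma_{ab}=X_{ab}-X_o$ and
$$
p_{ab}(\ell,x)=\P\{w\in\mathcal W:\ |w|=\ell,\ \Gamma_{ab}(w)\ge x\}.
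$$
Put $\beta=1-\delta/2$, with $\delta$ from Lemma~\ref{L-stretch}. The next lemma is the source of the lower gap. It shows that a gain well above $\ell^\beta$ can be multiplied by about $K$ at a cost in probability that is only exponential in $K$. Repeating the whole word would not achieve this, since a path passes from $a$ to $b$ only once.

\begin{lemma}\label{L-amplify}
There is a function $\omega(\ell)=C'\ell^\beta$ with $C'>0$ such that, for all critical $a\prec b$, real $x$ and integers $\ell,K\ge1$, some $\ell'\le K\ell+1$ satisfies
$$
p_{ab}\bigl(\ell',K(x-\omega(\ell))\bigr)\ge\bigl(p_{ab}(\ell,x)e^{-\omega(\ell)}\bigr)^K.
$$
\end{lemma}

\begin{proof}
Assume that $p_{ab}(\ell,x)>0$. Say that two words have the same \emph{type} if their lengths, their patterns and the integer parts of the finite entries of their products agree. Words of length at most $\ell$ have at most $\ell(2\ell+2)^{n^2}$ types.

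Apply Lemma~\ref{L-stretch} to each word counted in $p_{ab}(\ell,x)$, and list the types of its factors. There are at most $\exp(O(\ell^{1-\delta}\log2\ell))$ such lists. By the union bound, one of these words $w=v_1\cdots v_r$ has factors whose types $V_1,\ldots,V_r$ satisfy
$$
\prod_{i=1}^r\P(V_i)\ge p_{ab}(\ell,x)\exp(-O(\ell^\beta)).
$$

In $w^{(K)}$, replace each copy of each $v_i$ by an arbitrary word of type $V_i$. The resulting words $w'$ have pattern $f$ and a common length at most $K\ell$. Their total probability is at least $\prod_i\P(V_i)^K$. By \eqref{E-Lip} and Lemma~\ref{L-stretch},
$$
\bigl|[w']-K[w]\bigr|\le Kr+CK\ell^{1-\delta}\le2CK\ell^{1-\delta},
$$
and so $\Gamma_{ab}(w')\ge K(x-4C\ell^{1-\delta})$.

Finally, put a letter of pattern $f$ in front of $w'$ to obtain a word in $\mathcal W$. This lowers the gain by at most $2$ and multiplies the probability by a positive constant. A large $C'$ absorbs all the losses.
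\end{proof}

Define
$$
c_{ab}=\sup_{\ell,x:\ p_{ab}(\ell,x)>0}\ \frac{(x-\omega(\ell))^+}{\omega(\ell)-\log p_{ab}(\ell,x)},
\qquad
c_*=\max\sum_{j=1}^{r-1}c_{a_ja_{j+1}},
$$
where the maximum is over critical chains $a_1\prec\dots\prec a_r$, and an empty sum is zero.

\begin{lemma}\label{L-lower}
We have $\liminf D_m/\log m\ge c_*$. In particular, $c_*<\infty$.
\end{lemma}

\begin{proof}
Let $y<c_{ab}$. We first show that there is $\eta>0$ such that, for large $m$,
\begin{equation}\label{E-trial}
p_{ab}(\ell',y\log m)\ge m^{\eta-1}\qquad\text{for some }\ell'=O(\log m).
\end{equation}
If $y<0$, take $\ell'=1$, since the gain of a letter is at least $-2$. If $y\ge0$, choose $\ell$, $x$ and $\eta\in(0,1)$ with $(1-\eta)(x-\omega(\ell))>yz$, where $z=\omega(\ell)-\log p_{ab}(\ell,x)$ is finite. Then apply Lemma~\ref{L-amplify} with $K=\lfloor(1-\eta)z^{-1}\log m\rfloor$.

Now fix a critical chain $a_1\prec\dots\prec a_r$ and numbers $y_j<c_{a_ja_{j+1}}$. Divide the first $\lfloor m/(2\mu)\rfloor$ blocks into $r$ consecutive parts of nearly equal size. For $j<r$, take $\ell'$ from \eqref{E-trial} for $y_j$. The number of disjoint runs of $\ell'$ blocks in the $j$th part is at least of order $m/\log m$. By \eqref{E-parse}, each run, independently and with probability at least $m^{\eta-1}$, begins with a string of blocks on which $\Gamma_{a_ja_{j+1}}\ge y_j\log m$.

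With probability tending to one, such a string exists for every $j<r$, and also $N>m/(2\mu)$. Use the $j$th string to pass from $a_j$ to $a_{j+1}$, and stay in the current class at all other times. By \eqref{E-quasi} and \eqref{E-twelve}, we get $Z\ge\sum_jy_j\log m-O(1)$. Since $Z\ge0$ always, the inequality follows. Lemma~\ref{L-sqrt} then shows that $c_*$ is finite.
\end{proof}

\begin{lemma}\label{L-upper}
We have $D_m\le c_*\log m+O(\log^\beta m)$.
\end{lemma}

\begin{proof}
Decomposing an optimal path and using \eqref{E-quasi} and \eqref{E-twelve}, we obtain
\begin{multline}\label{E-Z}
Z\le H(0,s_1)+H(t_r,N)\\
+\sum_{j=1}^{r-1}\min\{H(t_j,s_{j+1}),\Gamma_{a_ja_{j+1}}(t_j,s_{j+1})\}+O(1).
\end{multline}
The positive parts of the first two terms have bounded means. Indeed, Lemma~\ref{L-exp}, inequality \eqref{E-renewal} and the Cauchy--Schwarz inequality give
\begin{align*}
\E e^{\theta H(0,s_1)}&\le\sum_{t\ge0}\E e^{\theta H(0,t)}<\infty,\\
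\E e^{\theta H(t_r,N)/2}&\le1+\sum_{k\ge1}\E\bigl[\xi_ke^{\theta H(0,k)/2}\bigr]<\infty.
\end{align*}

Choose $\rho>0$ with $\E e^{\rho\xi_1}<e^\kappa$, and put $L=\lceil2\rho^{-1}\log m\rceil$. Lemma~\ref{L-exp} implies that $\E(H(0,t)^+)^2=O(e^{-\kappa t})$. By the Cauchy--Schwarz and Markov inequalities, the passages with more than $L$ letters contribute to the mean of the sum in \eqref{E-Z} at most
\begin{multline*}
m\sum_{t\ge1}\E[H(0,t)^+;\,\xi_1+\dots+\xi_t>L]\\
\le O(m)\,e^{-\rho L/2}\sum_{t\ge1}\bigl(e^{-\kappa}\E e^{\rho\xi_1}\bigr)^{t/2}=O(1).
\end{multline*}

Let $\Gamma_{ab}^*$ be the maximum of $0$ and of all $\Gamma_{ab}(s,t)$ with $0\le s<t\le m$ and $\tau_t-\tau_s\le L$. For $u\ge0$, put $x_u=\omega(L)+c_{ab}(\omega(L)+u)$. By the definition of $c_{ab}$, we have $p_{ab}(\ell,x)\le e^{-u}$ whenever $\ell\le L$ and $x>x_u$. Hence \eqref{E-parse} gives $\P(\Gamma_{ab}^*>x_u)\le mLe^{-u}$. Integrating over $u\ge\log(mL)$, we find
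$$
\E(\Gamma_{ab}^*-c_{ab}\log m)^+\le(1+c_{ab})\omega(L)+c_{ab}(1+\log L)=O(\log^\beta m).
$$
The passages with at most $L$ letters contribute to the sum in \eqref{E-Z} at most $c_*\log m+\sum(\Gamma_{ab}^*-c_{ab}\log m)^+$, where the sum is over all critical pairs $a\prec b$. This proves the lemma.
\end{proof}

We now return to an arbitrary bounded system.

\begin{theorem}\label{T-gaps}
For every $n$, there is $\beta\in(0,1)$ such that each bounded system of dimension $n$ satisfies exactly one of the following:
\begin{enumerate}
\item $e_m\sim c/\sqrt m$ for some $c>0$;
\item $e_m\sim c(\log m)/m$ for some $c>0$;
\item $e_m=O((\log m)^\beta/m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If two critical martingales differ, Lemma~\ref{L-sqrt} gives the first case. Otherwise, Lemmas~\ref{L-lower} and~\ref{L-upper} give the second case if $c_*>0$, and the third if $c_*=0$. The exponent $\beta=1-\delta/2$ depends only on $n$.
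\end{proof}

Under either of two common structural assumptions, the third case reduces to the order found in \cite{Krivulin}. Call a system \emph{irreducible} if the graph of the pairs $(i,j)$ with $\P(a_{ij}(1)>\varepsilon)>0$ is strongly connected.

\begin{corollary}
For an irreducible bounded system, either $e_m\sim c/\sqrt m$ with $c>0$, or $e_m=O(1/m)$. For a bounded system in which $\pi(A(1))$ is nonrandom, the third case of Theorem~\ref{T-gaps} implies $e_m=O(1/m)$.
\end{corollary}

\begin{proof}
We may assume that the critical martingales coincide. In both cases, it suffices to bound the sum in \eqref{E-Z} by a constant.

Let the original system be irreducible, and suppose that $a\prec b$, $i\in a$, $j\in b$. Its semigroup contains a pattern $\sigma$ with $\sigma_{ji}=1$. The entries $(j,i)$ and $(i,i)$ of $f\sigma f$, and hence of all its powers, equal $1$. By \eqref{E-group}, $f_{ji}=1$, a contradiction. Thus distinct classes are incomparable, and the sum is empty.

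Now let the pattern be nonrandom, and let $c_*=0$. After the reduction, every block is a single letter. Take classes $a\prec b'\prec b$ with $a,b$ critical. Suppose that $X_{b'}(0,t)-X_o(0,t)\ge3$ with probability $p>0$ for some $t$. Concatenate $K$ such words and add a letter at each end. By \eqref{E-quasi}, $p_{ab}(Kt+2,K-6)\ge p^K$. For large $K$ this gives $c_{ab}>0$, a contradiction.

Hence $X_{b'}-X_o<3$ on all intervals w.p.~1. A path from $a$ to $b$ has at most $n$ noninternal steps, and its other steps lie in $a$, in $b$, or in such classes $b'$. By \eqref{E-quasi} and \eqref{E-twelve}, all gains are bounded above by a constant.
\end{proof}

\section{Systems with a Prescribed Error}

For reducible systems with random patterns, the third case of Theorem~\ref{T-gaps} contains many different orders. Our construction starts from a weighted automaton whose values grow as a fractional power of the input length. Automata with such growth go back to Simon \cite{SimonComplexity}; see also \cite{CDZ}. Two copies of the automaton are joined through one extra state, and a random penalty in that state adjusts the error.

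\begin{theorem}\label{T-all}
For every $\alpha\in(0,1)$, there is a dimension $n$ with the following property. Let $\varphi\colon[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded, with $\varphi(t)/t^\alpha$ nonincreasing. Then some bounded system of dimension $n$ has $e_m\asymp\varphi(\log m)/m$.
\end{theorem}

\begin{proof}
Increasing $\alpha$, we may assume that $\alpha=1-1/p$ for an integer $p\ge2$. We also take $\varphi(1)=1$. The hypotheses imply that $\varphi$ is continuous and that $\varphi(C\log m)\asymp\varphi(\log m)$ for every $C>0$.

\emph{The automaton.} For a possibly empty string $y$ of symbols, put $\langle y\rangle=|y|+1$. A string over $\{1,\ldots,j\}$ splits uniquely as $y=y_1\,j\,y_2\,j\cdots j\,y_k$, where the $y_i$ do not contain the symbol $j$. Note that $\langle y\rangle=\sum_i\langle y_i\rangle$. Define
$$
G_1(y)=1,\qquad
G_j(y)=\min\Bigl\{\sum_{i=1}^kG_{j-1}(y_i),\ \min_i\langle y_i\rangle\Bigr\}.
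$$
By induction,
\begin{equation}\label{E-G}
1\le G_j(y)\le\langle y\rangle^{1-1/j}.
\end{equation}
Indeed, if $k\ge\langle y\rangle^{1/j}$, the second term in the minimum gives the upper bound. Otherwise, concavity bounds the first term by $k^{1/(j-1)}\langle y\rangle^{1-1/(j-1)}\le\langle y\rangle^{1-1/j}$.

The upper bound is attained. For an integer $K\ge1$, let $y^{(0)}$ be empty, and let $y^{(j)}$ consist of $K$ copies of $y^{(j-1)}$ separated by the symbol $j$. Then $\langle y^{(j)}\rangle=K^j$ and $G_j(y^{(j)})=K^{j-1}$.

Put $G=G_p$. We claim that there are square matrices $P_1,\ldots,P_p$, a row $\bm u$ and a column $\bm v$ over $\mathbb R_\varepsilon$ such that, for all strings,
\begin{equation}\label{E-rep}
-G(j_1\cdots j_\ell)=\bm u\otimes P_{j_1}\otimes\cdots\otimes P_{j_\ell}\otimes\bm v.
\end{equation}
By the Kleene--Sch\"utzenberger theorem \cite[Chapter~1]{BR}, a formal series over a semiring has such a representation if it is built from polynomials by sums, products, and stars of series without constant term.

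Let $x_j$ be the variable for the symbol $j$. Let $z_j$, $h_j$ and $g_j$ be the series with coefficients $0$, $-\langle y\rangle$ and $-G_j(y)$, respectively, on strings $y$ over $\{1,\ldots,j\}$, and $\varepsilon$ elsewhere. With all products taken over $\mathbb R_\varepsilon$, we have
\begin{gather*}
z_j=(x_1\oplus\dots\oplus x_j)^*,\qquad
h_j=(-1)\otimes\bigl((-1)\otimes(x_1\oplus\dots\oplus x_j)\bigr)^*,\\
g_1=(-1)\otimes z_1,\qquad
g_j=(g_{j-1}x_j)^*g_{j-1}\oplus(z_{j-1}x_j)^*h_{j-1}(x_jz_{j-1})^*.
\end{gather*}
This proves \eqref{E-rep}.

\emph{The system.} Put $\nu=\varphi^{1/(p-1)}$, and for integers $K\ge1$ define
$$
T(K)=\min\{t\ge1:\nu(t)\ge K\},\qquad\psi(K)=T(K)/K^p.
$$
Since $\nu(T(K))=K$ and $t/\nu(t)^p$ is nondecreasing, $\psi$ is nondecreasing, with $\psi(1)=1$. Hence there is a random variable $\zeta\in[0,1]$ with $\P(\zeta\le1/K)=e^{1-\psi(K)}$ for all $K$.

At each time, draw a symbol $j$ uniformly from $\{0,\ldots,p\}$ and an independent copy of $\zeta$. Take the transition matrix to be
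$$
\begin{pmatrix}P_j&\mathcal E&\mathcal E\\ \mathcal E&-\zeta/2&\mathcal E\\ \mathcal E&\mathcal E&P_j\end{pmatrix}\ \text{ if }j\ge1,
\qquad
\begin{pmatrix}\bm v\otimes\bm u&\bm v&\mathcal E\\ \mathcal E&\varepsilon&\bm u\\ \mathcal E&\mathcal E&\bm v\otimes\bm u\end{pmatrix}\ \text{ if }j=0.
$$
Its dimension depends only on $p$, and its finite entries are bounded.

Write the infinite sequence of symbols as $y_0\,0\,y_1\,0\,y_2\cdots$, where the strings $y_k$ contain no zeros. Let $U_k$ be the sum of the values $\zeta/2$ along $y_k$, and let $J$ be the number of zeros up to time $m$. The variables $R_k=(G(y_k)-U_k)^+$ are i.i.d.

By \eqref{E-rep}, the best weight on a string $y_k$ between two zeros is $-G(y_k)$ in either copy of the automaton. In the middle state it is $-U_k$. A path can spend any one of the strings in the middle state, but no more than one. The two incomplete strings at the ends can be traversed in the automaton, because \eqref{E-rep} is always finite. Therefore $A_m\ne\mathcal E$, and
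$$
\|A_m\|=-\sum_{0<k<J}G(y_k)+\max_{0<k<J}R_k+O(\langle y_0\rangle+\langle y_J\rangle),
$$
where an empty maximum is zero.

The remainder has bounded mean, since the distances from a given position to the nearest zeros have geometric tails. Also, $J=\min\{k:\langle y_0\rangle+\dots+\langle y_k\rangle>m\}$ is a stopping time. Wald's identity, applied to $G(y_k)$ and to $\langle y_k\rangle$, gives
$$
\E\|A_m\|=-\gamma m+\E\max_{0<k<J}R_k+O(1),\qquad\gamma=\E G(y_1)/\E\langle y_1\rangle.
$$
It remains to prove that the expected maximum has order $\varphi(\log m)$. This will give $\lambda=-\gamma$ and, as $\varphi$ is unbounded, $D_m\asymp\varphi(\log m)$.

\emph{The lower bound.} If $y_1=y^{(p)}$ and all values of $\zeta$ along it are at most $1/K$, then $R_1\ge K^{p-1}/2$. With $C_1=1+\log(p+1)$, we obtain
$$
\P(R_1\ge K^{p-1}/2)\ge(p+1)^{-K^p}e^{-K^p\psi(K)}\ge e^{-C_1T(K)}.
$$
For $K=\lfloor\nu((\log m)/(2C_1))\rfloor$, the right side is at least $m^{-1/2}$. Since $J/m\to1/(p+1)$, the maximum is at least $K^{p-1}/2\asymp\varphi(\log m)$ with probability tending to one.

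\emph{The upper bound.} Suppose that $R_1>(8K)^{p-1}$, and let $\ell=|y_1|$. By \eqref{E-G}, we have $\ell\ge(8K)^p$ and
$$
2U_1<2G(y_1)\le4\ell^{1-1/p}\le\ell/(2K).
$$
Thus at least half of the $\ell$ values of $\zeta$ are at most $1/K$. Given $\ell$, this has probability at most $\min\{1,x\}\le x^\theta$, where $x=2^\ell e^{(1-\psi(K))\ell/2}$ and $\theta\in(0,1)$ is arbitrary. Choose $\theta$ with $(2\sqrt e)^\theta p/(p+1)<1$. Since $\P(|y_1|=\ell)\le(p/(p+1))^\ell$, summation over $\ell\ge(8K)^p$ gives
$$
\P\bigl(R_1>(8K)^{p-1}\bigr)=O(e^{-\theta T(K)/2}).
$$
For $K=\lfloor\nu(4\theta^{-1}\log m)\rfloor+1$, the right side is $O(m^{-2})$. The maximum involves fewer than $m$ variables and never exceeds $m$. Its mean is therefore at most $(8K)^{p-1}+O(1)=O(\varphi(\log m))$.
\end{proof}

For $\varphi(t)=t^{1-1/p}$, the construction gives $\zeta=0$. Hence the exponent $\beta$ in Theorem~\ref{T-gaps} cannot be chosen independently of $n$, even for matrices that take finitely many values.

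Recall that a logarithmico-exponential function is one built from real constants and the variable by arithmetic operations, $\exp$ and $\log$. Every such function defined for large arguments is eventually monotone \cite{Hardy}.

\begin{corollary}\label{C-Hardy}
Let $d$ be a logarithmico-exponential function tending to infinity. A bounded system, of some dimension, with $me_m\asymp d(m)$ exists if and only if $d(m)\asymp\sqrt m$, or $d(m)\asymp\log m$, or $d(m)=O(\log^\alpha m)$ for some $\alpha<1$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{T-gaps}. The test systems \eqref{E-test} realize the first two orders. In the third case, take $\alpha<\alpha'<1$ and $\varphi(t)=d(e^t)$. Then $\varphi(t)$ eventually increases to infinity, and $\varphi(t)/t^{\alpha'}$ eventually decreases to zero. After making $\varphi$ constant on an initial interval, we can apply Theorem~\ref{T-all}.
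\end{proof}

Finally, neither gap survives if the boundedness assumption is dropped. For integrable $\zeta_k\ge0$, the matrices $\left(\begin{smallmatrix}0&\zeta_k\\ \varepsilon&0\end{smallmatrix}\right)$ give $me_m=\E\max_{k\le m}\zeta_k$. This has order $m^{1/3}$ when $\P(\zeta_1>x)=x^{-3}$ for $x\ge1$, and order $\log m/\log\log m$ for Poisson variables.

\end{document}
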